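# Reoptimizing Linear Cost Lot Sizing Problems and Narrow Network Flows in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider capacitated lot sizing problems with linear costs whose demands, capacities and costs keep changing, and we ask whether every change requires a new solve. For a fixed number of products, these are minimum cost flow problems on networks of bounded treewidth. On a fixed graph with m arcs and treewidth k, with nonnegative integer data at most U, we maintain a feasible, possibly fractional, flow within a factor 1+ε of optimal in $(k\varepsilon^{-1}\log(mU))^{O(k)}$ worst-case time per change. For polynomially bounded data and treewidth two, which covers single-product lot sizing with backorders, we maintain the exact optimal cost in $m^{2/3+o(1)}$ time per change. Under the Strong Exponential Time Hypothesis, no exact algorithm for polynomially bounded data has polynomial preprocessing time and truly sublinear update time at treewidth three, or for six products that share a capacity.

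## 1. Introduction

In this paper, we consider the capacitated lot sizing problem with linear costs when its data are repeatedly revised. A production plan is seldom computed only once. Forecasts change, suppliers quote new prices, and machines break down. The linear cost problem is also a subroutine of heuristics for problems with set up costs (Federgruen et al. [2007]). Ahuja and Hochbaum [2008] solve one single-product instance with n periods in O(n log n) time, which leaves little to gain on that instance. Our question is whether the *next* instance needs as much time. One change can alter the production of Ω(n) periods, so a faster method cannot repair the plan explicitly.

We work with a minimum cost circulation problem on a fixed directed multigraph with m ≥ 2 arcs and no loops. Arc e has a lower bound $l_e$, an upper bound $u_e$ and a unit cost $c_e$. These are integers between 0 and a given U ≥ 2, with $l_e\le u_e$. An *update* replaces the three numbers of one arc. We write OPT for the current optimal cost.

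The lot sizing network has a source node 0 and a node for each period i. It has production arcs (0, i), inventory arcs (i, i+1) and backorder arcs (i+1, i). The demand $d_i$ is an arc (i, 0) with both bounds equal to $d_i$. This graph has treewidth at most two. For K products that share a capacity, each period has K product nodes and one capacity node, and the treewidth is O(K). More generally, suppose each period has at most K nodes, and every arc touches the source, stays within a period, or joins consecutive periods. Then the treewidth is at most 2K. This includes multi-echelon flow models.

A single instance can be solved in nearly linear time on series-parallel networks (Booth and Tarjan [1993]) and for bounded treewidth (Dong and Ye [2023]), and in almost linear time on any graph (van den Brand et al. [2023]). We know of no earlier sublinear bound per update for capacitated minimum cost flow under arbitrary updates, even on the lot sizing network. Our contributions are as follows.

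- For every fixed treewidth, a feasible and possibly fractional flow of cost at most (1+ε)OPT can be maintained implicitly, in time polynomial in log(mU) and 1/ε per update (Theorem 2). Demands and capacities are met exactly. The key is that the cost function of any network with few terminals is approximated by a small, fixed set of price vectors (Theorem 1).
- For treewidth two and $U=m^{O(1)}$, OPT itself can be maintained in $m^{2/3+o(1)}$ time per update (Theorem 3).
- Under the Strong Exponential Time Hypothesis, a bound of this kind is impossible at treewidth three (Theorem 4). Under the online matrix-vector conjecture, the exponent cannot be below 1/2 even for one product (Theorem 5). We do not close the gap between 1/2 and 2/3.

The closest earlier results restrict the updates or omit the costs. Chen et al. [2024] and van den Brand et al. [2024] maintain near-optimal minimum cost flows in general graphs when arcs are only inserted or only deleted. Karczmarz [2024] treats feasibility and approximate maximum flow in planar graphs under capacity updates. Hagerup et al. [1998] summarize a subnetwork by its terminal cuts, and we use their summary for feasibility. Geometric rounding of value functions of one variable is used by Halman et al. [2009] and, in dynamic algorithms, by Henzinger et al. [2023]. Andoni et al. [2014] approximate multivariate cost functions for uncapacitated geometric transportation. Standard facts on flows, namely integrality, optimality conditions, flow decomposition and Hoffman's feasibility condition, are in Ahuja et al. [1993].

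## 2. Approximating the Cost Function of a Subnetwork

Let C be a set of arcs and T a set of t nodes, called *terminals*. For a flow x on C, let ∂x(v) be the inflow minus the outflow at v. Call x *admissible* if $l\le x\le u$ and ∂x vanishes outside T. For $b\in\mathbb R^T$, define

$$f(b)=\min\{c\cdot x: x\text{ admissible},\ \partial x=b\text{ on }T\}.$$

Let P be the set on which f is finite, and write b(S) for the sum of b over S. By Hoffman's condition, a nonempty P has the form

$$P=\{b: b(T)=0,\ b(S)\le\kappa(S)\text{ for all }S\subseteq T\},\tag{1}$$

where $\kappa(S)=\max_{b\in P}b(S)$ is an integer. For a polyhedral convex function h with domain P, let $h^*(\pi)=\max_{b\in P}(\pi\cdot b-h(b))$ be its conjugate.

We want to approximate f within a small relative error by few affine functions. This is impossible for general convex functions of two variables, since a function that vanishes exactly on a polygon needs a piece for every side. It is possible for f because node potentials can be contracted.

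Let δ ≤ 1/2 be a power of 1/2. Let Γ consist of 0 and the numbers $j2^i\delta$ with integers $1/\delta\le j<2/\delta$ and $-1\le i\le\log_2(mU)$. Every real γ in [1/2, mU] can be rounded down to an element of Γ that is at least (1−δ)γ. Let Π(T) be the set of vectors in $\mathbb R^T$ whose smallest entry is 0 and whose consecutive entries, after sorting, differ by elements of Γ. If T is empty, Π(T) contains only the empty vector. All entries are multiples of δ/2, and

$$|\Pi(T)|\le t!\,\bigl(O(\delta^{-1}\log(mU))\bigr)^{t}.$$

Fix b ∈ P and θ ∈ [1/2, 1], and let x be an optimal flow for b. Shortest path distances in the residual network give integer potentials p with values in [−mU, 0]. For e = (v, w) put $\Delta_e=p(w)-p(v)$. These potentials satisfy

$$x_e<u_e\Rightarrow\Delta_e\le c_e,\qquad x_e>l_e\Rightarrow\Delta_e\ge c_e.$$

Sort the values of θp on the terminals. Each nonzero gap between consecutive values lies in [1/2, mU]. Let φ be the increasing piecewise linear map of the real line that sends the smallest terminal value to 0, shrinks each gap linearly to its rounded length, and has slope 1 elsewhere. All slopes of φ lie in [1−δ, 1].

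Apply φ to θp at *every* node. The restriction π of the new potentials to T belongs to Π(T). The new difference $\Delta'_e$ on arc e is $\theta\Delta_e$ times a number in [1−δ, 1].

For any admissible y we have $\pi\cdot\partial y=\sum_e\Delta'_ey_e$. Therefore

$$\pi\cdot b-(\theta f)^*(\pi)=\min_{y\text{ admissible}}\ \sum_{e\in C}\bigl[\theta c_ey_e+\Delta'_e(x_e-y_e)\bigr].$$

We claim that the term of arc e is at least $(1-\delta)\theta c_ex_e$. This is clear if $y_e=x_e$, and two cases remain.

**Case 1:** $y_e>x_e$. Then $x_e<u_e$, so $\Delta'_e\le\max(\theta\Delta_e,0)\le\theta c_e$. The term equals $\theta c_ex_e+(\theta c_e-\Delta'_e)(y_e-x_e)$, which is at least $\theta c_ex_e$.

**Case 2:** $y_e<x_e$. Then $x_e>l_e$, so $\Delta_e\ge c_e\ge0$ and $\Delta'_e\ge(1-\delta)\theta c_e$. Since $y_e\ge0$, the term is at least $(1-\delta)\theta c_e[y_e+(x_e-y_e)]$.

Summing over the arcs proves the lower bound in the following theorem. The upper bound follows from the definition of the conjugate. No assumption on the graph has been used.

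**Theorem 1.** *For every subnetwork with nonnegative integer data at most U, every θ ∈ [1/2, 1] and every b ∈ P,*

$$(1-\delta)\,\theta f(b)\ \le\ \max_{\pi\in\Pi(T)}\bigl(\pi\cdot b-(\theta f)^*(\pi)\bigr)\ \le\ \theta f(b).$$

## 3. Near-Optimal Reoptimization in Polylogarithmic Time

We now combine these approximations along a balanced decomposition of the graph. An approximation is not itself known to be the cost function of a network, so we cannot apply Theorem 1 to it. We instead compare it with a scaled copy of the true function, which is the purpose of θ.

### 3.1 The Cluster Tree and Its Tables

A *cluster* is a set C of arcs. Its terminal set $T_C$ consists of the nodes incident both to an arc in C and to an arc outside C. We write $f_C$, $P_C$ and $\kappa_C$ for the objects of Section 2.

Bodlaender and Hagerup [1998] convert a tree decomposition of width k into a rooted binary one of width at most 3k+2 and depth O(log m). Their conversion takes linear time, up to a factor polynomial in k. Assign each arc to one bag containing both of its ends. At each bag, merge the assigned arcs by a balanced binary tree, and then merge the result with the clusters of the child bags. The terminals of a cluster formed at a bag all lie in that bag.

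We obtain a binary tree of clusters of height H = O(log m). Its leaves are single arcs, its root is the whole network, and each cluster has at most 3k+3 terminals. If C has children $C_1$ and $C_2$, then

$$f_C(b)=\min\{f_{C_1}(b_1)+f_{C_2}(b_2):b_1+b_2=b\},\tag{2}$$

where vectors are extended by zeros to all nodes.

Let 0 < ε ≤ 1, and let δ be the largest power of 1/2 that is at most ε/(2H²). Each cluster stores the numbers $\kappa_C(S)$, or a flag that $P_C$ is empty. It also stores a number $a_C(\pi)$ for each $\pi\in\Pi(T_C)$. These define

$$g_C(b)=\max_{\pi\in\Pi(T_C)}(\pi\cdot b-a_C(\pi))\quad\text{for }b\in P_C,$$

with $g_C=+\infty$ elsewhere. For a leaf, put $h_C=f_C$. For any other cluster, let $h_C$ be the right side of (2) with $g_{C_1},g_{C_2}$ in place of $f_{C_1},f_{C_2}$. The domain of $h_C$ is exactly $P_C$.

```
procedure Update(e);
begin
    change the data of arc e;
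    for each cluster C containing e, from the leaf to the root, do
    begin
        compute κ_C, or record that P_C is empty;
        if P_C is nonempty then for each π in Π(T_C) do
            a_C(π) := h_C*(π), rounded up to a multiple of δ/2;
    end;
end;
```

We show by induction that a cluster of height d satisfies

$$(1-(d+1)\delta)\,f_C\le g_C\le f_C\quad\text{on }P_C.\tag{3}$$

Put θ = 1−dδ, which is at least 1/2. We have $\theta f_C\le h_C\le f_C$. This is trivial for a leaf, and otherwise it follows from (2), the induction hypothesis and the nonnegativity of costs. Conjugation reverses inequalities, so

$$f_C^*(\pi)\le h_C^*(\pi)\le(\theta f_C)^*(\pi).$$

The last quantity is the maximum of $\pi\cdot\partial y-\theta c\cdot y$ over the admissible flows y. These form an integral polytope, and all coefficients are multiples of δ/2. So the maximum is itself a multiple of δ/2, and rounding preserves both bounds:

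$$f_C^*(\pi)\le a_C(\pi)\le(\theta f_C)^*(\pi).$$

The left inequality gives $g_C\le f_C$. The right inequality and Theorem 1 give $g_C\ge(1-\delta)\theta f_C\ge(1-(d+1)\delta)f_C$. This proves (3).

### 3.2 Recovering the Cost and the Flow

Put ρ = 1−Hδ. Then $\rho^H\ge1-H^2\delta\ge1-\varepsilon/2\ge1/(1+\varepsilon)$.

The root has no terminals, and the problem is feasible exactly when its domain is nonempty. In that case its function h is a single number between ρ·OPT and OPT. Hence V = h/ρ satisfies OPT ≤ V ≤ (1+ε)OPT.

We define a flow from the top down. The root receives the empty vector. A cluster that receives $b\in P_C$ passes to its children the lexicographically smallest pair $(b_1,b_2)$ attaining $h_C(b)$. By (3),

$$f_{C_1}(b_1)+f_{C_2}(b_2)\le h_C(b)/\rho\le f_C(b)/\rho.$$

The vector received by a leaf determines the flow on its arc. The domains are exact, so these flows form a feasible circulation. Its cost is at most $\rho^{-H}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. To read the flow on one arc, we follow only the path to its leaf. The rule is deterministic, so all answers between two updates belong to the same circulation.

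### 3.3 Complexity Analysis

Each stored number, and each pair $(b_1,b_2)$, is obtained by linear programming with O(k) variables. The constraints are the inequalities (1) and the affine pieces of the two children. There are $(k\varepsilon^{-1}\log(mU))^{O(k)}$ of them.

The stored numbers have O(log(mU/δ)) bits. The pair $(b_1,b_2)$ is part of a vertex of its linear program, so each level of the descent multiplies the common denominator by an integer of O(k log(kmU/δ)) bits. All numbers therefore remain short, and any polynomial time linear programming method suffices. An update or a query visits at most H+1 clusters. We have proved the following theorem.

**Theorem 2.** *Suppose a tree decomposition of width k ≥ 1 with O(m) bags is given, and let 0 < ε ≤ 1. There is a deterministic data structure with worst-case update time $\tau=(k\varepsilon^{-1}\log(mU))^{O(k)}$ and preprocessing time O(mτ) that reports whether the problem is feasible. If it is, the structure reports V with OPT ≤ V ≤ (1+ε)OPT. It also represents a feasible, possibly fractional, circulation of cost at most (1+ε)OPT, whose value on any arc can be read in time τ.*

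## 4. Exact Reoptimization at Treewidth Two in $m^{2/3+o(1)}$ Time

In this section the treewidth is at most two and $U=m^{O(1)}$. We split the network into pieces with at most three terminals, tabulate each piece, and solve the whole problem with few evaluations of each table.

### 4.1 Splitting the Network into Ladders

We first remove the bounds. Put M = mU²+1, and charge

$$c_e|x|+M\cdot\operatorname{dist}(x,[l_e,u_e])$$

for any real flow x on arc e. This cost is convex with integer breakpoints, so some optimal circulation is integral. An integral circulation that violates a bound costs at least M, whereas a feasible one costs less than M. The new optimum $\Phi_{\min}$ is therefore less than M exactly when the original problem is feasible, and then it equals OPT.

A circulation splits over the biconnected components, so we treat each component separately. A component is a two-terminal series-parallel network (Duffin [1965]), described by a binary tree of compositions with arcs at the leaves. Consider the cost of sending x units between the terminals. It is a sum at a series node and an infimal convolution at a parallel node. Its value at the root for x = 0 is $\Phi_{\min}$.

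Fix an integer β ≥ 1. We partition the tree in the manner of Frederickson [1985]. Working upward, mark a node whenever the unmarked component that it tops has more than β nodes. Then mark all lowest common ancestors of marked nodes. There remain O(1+m/β) unmarked components. Each has at most β nodes and at most one marked node directly below it. The arcs at the leaves of a component form a *piece*.

A component with no marked node below it gives a two-terminal network. In any other component, a path leads from the top to the marked node, and a side network hangs from each node of the path. Exchanging the operands of a series composition changes no cost function. We may therefore assume that all subnetworks on this path have the same second terminal. Each side network is then either a *series element* along a rail or a *rung* from the rail to that common terminal.

We pair each series element with a dummy rung of cost M|x|, and each rung with a dummy series arc of cost zero. The argument about M is unaffected. The piece is now a *ladder*: a sequence of sections, each consisting of a series element followed by a rung. Its three terminals are the two ends of the rail and the common terminal. Different pieces meet only at terminals.

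Let F(x, z) be the minimum cost in a ladder when x units enter at the outer end of the rail and z units leave at the inner end. A section whose elements have cost functions g and g′ has F(x, z) = g(x) + g′(x−z). Concatenating two ladders gives

$$F(x,z)=\min_w\{F_1(x,w)+F_2(w,z)\}.\tag{4}$$

In particular, F is finite everywhere.

### 4.2 Tabulating a Ladder

A *cell* of a polyhedral convex function F is a nonempty set of the form $\arg\min_\xi(F(\xi)-\pi\cdot\xi)$. Let #F be the number of cells. We use three standard facts of polyhedral convexity (see Rockafellar [1970]):

- The relative interiors of the cells partition the domain.
- The partition for a sum is the common refinement of the partitions for the summands.
- A function and its conjugate have equally many cells.

For functions of one variable, it follows that # is subadditive under both addition and infimal convolution. The cost of an arc has at most seven cells, so a series-parallel network with r arcs has at most 7r.

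We show that a ladder with r arcs has #F = O(r²). Start with the function that is 0 when x = z and +∞ otherwise, and add the elements from the inner end outward. A series element with cost g adds g(x) to F. A rung with cost g convolves F with g in the variable x. Equivalently, it adds $g^*(y)$ to $F^*(y,y')$.

At any stage, and for any polyhedral convex φ, the function

$$z\mapsto\inf_x\{F(x,z)+\varphi(x)\}$$

is either identically −∞ or has at most #φ+7r cells. Indeed, the element added last can be absorbed into φ by an addition or an infimal convolution, and the starting function returns φ itself.

Taking φ to be the indicator function of a point a shows that F has at most 7r+1 cells on the line x = a. Taking φ(x) = −ax and conjugating shows the same for $F^*$ on the line y = a. Each such line therefore meets the relative interiors of at most 7r+1 cells.

Adding g or $g^*$ cuts the partition along at most #g such lines. Each line creates at most two additional cells in each cell that it meets. Summing over the elements gives #F = O(r²).

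The cells also have a simple shape. By complementary slackness, a cell consists of the pairs (x, z) realized by flows in which each arc lies in a prescribed interval. The finite ends of these intervals are breakpoints of the arc costs. By Hoffman's condition, the cell is defined by bounds on x, z and x−z. These bounds are integers of absolute value at most mU.

Hence F is affine on each unit triangle cut out by the lines on which x, z or x−z is an integer. Moreover, each two-dimensional cell contains such a triangle inside the square $Q=[-2mU-1,\,2mU+1]^2$.

Suppose that we can evaluate F at integer points. The restriction of F to Q has O(r²) vertices and edges. They form a connected graph with integral vertices, which we traverse from a corner of Q. At a vertex, the values on the adjacent unit triangles reveal the incident edges and affine pieces. An edge ends exactly where F ceases to be affine along its line within Q, so binary search finds its other end.

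Thus O(r² log m) evaluations find all the affine pieces of F. We store their upper envelope with a planar point location structure. This takes O(r² log r) time and allows evaluation at any point in O(log r) time (Preparata and Shamos [1985]).

To tabulate a piece, first list the breakpoints of its side networks by merging, in O(β²) time. This allows us to evaluate single sections. Then split the sequence of sections in halves and tabulate each half recursively. For integral (x, z) in Q, the minimum in (4) is attained at an integer w of polynomial size. The expression is convex in w, so binary search supplies the evaluations needed for the concatenation.

The recursion has O(log β) levels, and on each level the squared sizes sum to O(β²). A two-terminal piece needs only its list of breakpoints. This establishes the following lemma.

**Lemma 1.** *A piece can be preprocessed in $\beta^2\log^{O(1)}m$ time so that its cost function can be evaluated in O(log m) time.*

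### 4.3 Combining the Pieces

Write the cost of piece i as $F_i(b_i)$, where $b_i$ is the vector of net inflows at its terminals. We must minimize

$$\Phi(b)=\sum_iF_i(b_i)\quad\text{subject to}\quad\sum_ib_i=0.$$

Our method combines piecewise linear approximation (Hochbaum and Shanthikumar [1990]) with iterative refinement (Adil et al. [2019]).

The zero flow shows that Φ(0) ≤ mMU. In any circulation of at most this cost, the penalties bound the flow on every arc except the dummy series arcs. These form a forest, so their flows are bounded as well. Hence there is a bound $\Lambda=m^{O(1)}$ on the $\ell_1$ distance between any two such circulations.

Suppose the current b consists of multiples of η. For piece i and each ordered pair (v, w) of its distinct terminals, define

$$\psi_{ivw}(\lambda)=F_i\bigl(b_i+\lambda(\mathbf 1_w-\mathbf 1_v)\bigr)-F_i(b_i),\qquad\lambda\ge0.$$

Let $\hat\psi_{ivw}$ interpolate this convex function at 0, η, 2η, 4η, …, up to the first point beyond Λ. The *auxiliary network* has the terminals as nodes, and an arc (v, w) with cost $\hat\psi_{ivw}$ for every such triple.

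```
algorithm combine;
begin
    b := 0 and η := 1;
    repeat ⌈12 ln(mMU + 1)⌉ times
    begin
        find an optimal circulation λ of the auxiliary network,
            with values that are multiples of η;
        for each piece i do b_i := b_i + (1/6) Σ λ_ivw (1_w − 1_v);
        η := η/6;
    end;
    return ⌊Φ(b)⌋;
end;
```

Since λ is a circulation, the vectors $b_i$ continue to sum to zero. A piece has at most six ordered pairs, and $\psi\le\hat\psi$. By convexity, an iteration therefore changes Φ by at most one sixth of the auxiliary optimum.

We now bound that optimum. Let x be a circulation that is optimal within each piece for the current b and whose values are multiples of η. Let $\bar x$ be an integral optimal circulation. Decompose $\bar x-x$ into cycles that agree with it in sign on every arc and carry multiples of η. Cut these cycles at the terminals. Each resulting path lies within one piece, and it is either closed or joins two distinct terminals.

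Let $\bar\lambda_{ivw}$ be the total flow on the paths from v to w in piece i. Then $\bar\lambda$ is a circulation of the auxiliary network, with entries at most Λ.

Increments of a convex function in the same direction are superadditive. So the cost change from x to $\bar x$ is at least the sum of the changes caused by adding each group of paths to x alone. The closed paths of a piece cause a nonnegative change, because x is optimal within the piece. The group (i, v, w) causes a change of at least $\psi_{ivw}(\bar\lambda_{ivw})$. Hence

$$\sum\psi_{ivw}(\bar\lambda_{ivw})\le\Phi_{\min}-\Phi(b).$$

If an entry μ of $\bar\lambda$ is positive, it is at least η. Then μ/2 lies between two consecutive interpolation points, both in [0, μ]. On this interval ψ lies below its chord and ψ(0) = 0, so $\hat\psi(\mu/2)\le\psi(\mu)/2$.

The circulation $\bar\lambda/2$ thus has auxiliary cost at most $(\Phi_{\min}-\Phi(b))/2$. Each iteration multiplies the gap $\Phi(b)-\Phi_{\min}$ by at most 11/12. At termination the gap is below 1, and the algorithm returns the integer $\Phi_{\min}$.

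### 4.4 Complexity Analysis

There are O(log m) iterations, so 1/η is polynomially bounded. Each auxiliary arc is equivalent to O(log m) parallel arcs with linear costs. The functions $F_i$ take multiples of η at the interpolation points, so the slopes of $\hat\psi$ become polynomially bounded integers after multiplication by a power of two. In units of η, the capacities are polynomially bounded integers too.

Van den Brand et al. [2023] solve minimum cost flow problems with such data deterministically in almost linear time. Algorithm *combine* therefore takes $(1+m/\beta)m^{o(1)}$ time. An update tabulates one piece again and then runs *combine*. Taking $\beta=\lceil m^{1/3}\rceil$ gives the following theorem.

**Theorem 3.** *On a fixed graph of treewidth at most two with $U=m^{O(1)}$, feasibility and the exact optimal cost can be maintained deterministically in $m^{2/3+o(1)}$ worst-case time per update, after $m^{4/3+o(1)}$ preprocessing time. For single-product lot sizing with backorders and polynomially bounded integer data, the update time is $n^{2/3+o(1)}$.*

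An optimal flow value on a given arc can be found with O(log m) temporary updates, by searching for the smallest upper bound that preserves OPT. Fixing that value before the next search makes successive answers consistent.

## 5. Limits on Exact Reoptimization

### 5.1 Treewidth Three and Six Products

We use the Strong Exponential Time Hypothesis (SETH) in its sparse form (Impagliazzo et al. [2001]). It states that for every α > 0 there is a c such that satisfiability of CNF formulas with ν variables and at most cν clauses cannot be decided in $O(2^{(1-\alpha)\nu})$ time.

We build a network that reads the digits of a flow value. Its nested structure follows the networks of Zadeh [1973] and Disser and Skutella [2019].

Fix $a\in\{0,1\}^d$ and σ ∈ {0, 1}. The network $G_0$ is one arc of capacity 1 and cost σ. Given $G_{j-1}$ with source p and sink q, form $G_j$ by adding a new source s, a new sink t, and the six arcs below. Each has lower bound 0 and capacity $R=3^{j-1}$, and we put $L=7^{j-1}$.

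| Cost | Arc leaving s | Arc entering t |
|---|---|---|
| L | (s, p) | (q, t) |
| 2L | (s, q) | (p, t) |
| 3L | (s, p) | (q, t) if $a_j=0$; (p, t) if $a_j=1$ |

Send x ∈ [0, 3R] units by filling each column in the order of its rows. The amount passing through $G_{j-1}$ is then

- x, if x ≤ R;
- 2R−x, if R ≤ x ≤ 2R;
- $(1-a_j)(x-2R)$, if x ≥ 2R.

Route this amount recursively in the same way.

We claim that this flow is optimal, with certifying potentials that differ by at most $7^j$ between the source and the sink. The claim holds for j = 0. For j ≥ 1, take such potentials for $G_{j-1}$ and choose a row i with (i−1)R ≤ x ≤ iR. Set the potentials of s and t so that both arcs in row i have reduced cost zero.

The potentials of p and q differ by at most L. So the arcs in earlier rows, which are full, have nonpositive reduced costs. The arcs in later rows, which are empty, have nonnegative reduced costs. The potentials of s and t differ by at most 3L+L+3L = $7^j$. This proves the claim, and the same flow is optimal for both values of σ.

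For $w\in\{0,1\}^d$, send

$$x(w)=1+\sum_{j=1}^d2\cdot3^{j-1}w_j$$

units through $G_d$. Level j removes the jth summand, unless $a_j=w_j=1$. In that case it passes on zero, as do all the levels inside it. The innermost arc therefore carries 1 if a·w = 0, and carries 0 otherwise.

Given N vectors a, connect their networks in series. Close the chain with a return arc whose two b ounds equal x(w). With an edge between its terminals added, each $G_j$ arises from a complete graph on {s, t, p, q} by duplicating edges and substituting $G_{j-1}$ for the edge pq. The whole graph is therefore planar and has treewidth at most three. It has m = O(Nd) arcs.

Maintain two copies, one with σ = 0 and one with σ = 1. Their optimal costs differ by the number of vectors a with a·w = 0. Changing w takes one update in each copy.

We now use the reduction of Williams [2005]. Suppose that preprocessing takes $O(m^\chi)$ time and an update takes $O(m^{1-\alpha})$ amortized time, where χ ≥ 1 and 0 < α < 1. Take a formula with ν variables and d ≤ cν clauses, and split off ⌈ν/(χ+2)⌉ of its variables.

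Each of their N assignments gives a vector a that marks the clauses it does not satisfy. Each assignment of the remaining variables gives a vector w in the same way. The formula is satisfiable exactly when a·w = 0 for some pair. We can test all the vectors w in time

$$\bigl(N^\chi+(2^\nu/N)\,N^{1-\alpha}\bigr)\nu^{O(1)}\le2^{(1-\alpha/(\chi+2))\nu}\,\nu^{O(1)}.$$

For a sufficiently large c this contradicts SETH. All data are at most $7^d\le m^\gamma$, where γ depends only on c and χ.

The construction can be written as a lot sizing problem with six products. Here each product has its own costs and bounds, and each period has one shared production capacity.

List the arcs copy by copy, going from the outside inward in each copy, with the return arc last. Use one period for each arc. Call a node *alive* from the period of its first arc to the period of its last. At most six nodes are alive at once: the start of the chain, the sink of the current copy, and the four nodes of the current level.

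Give each node one of six products for its lifetime. Allow free inventory and backorders within a lifetime, and none elsewhere. In the period of an arc (v, v′) with capacity u, set both the shared capacity and the demand for the product of v to u. Allow production of that product at no cost, and of the product of v′ at the cost of the arc. In the period of the return arc, take u = x(w) and allow only the product of v′.

Total demand equals total capacity, so all capacity is used. Producing y units for v′ leaves v short by y units, exactly as a flow of y on the arc would. Feasible plans thus correspond to feasible circulations of the same cost, and changing w takes two updates. We have shown the following.

**Theorem 4.** *Assume SETH. For every α > 0 and χ ≥ 1 there is a γ such that no algorithm maintains the exact optimal cost on planar networks of treewidth three with $U=m^\gamma$, using $O(m^\chi)$ preprocessing time and $O(m^{1-\alpha})$ amortized time per update. The same holds for lot sizing with backorders and six products that share a capacity.*

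When ε < 1/(mU²), the integer part of the value V in Theorem 2 is OPT. Under SETH, the polynomial dependence on 1/ε in that theorem therefore cannot be made polylogarithmic.

### 5.2 One Product

In the online matrix-vector problem, we are given an N × N Boolean matrix A and then N vectors. Each product must be returned before the next vector arrives. Henzinger et al. [2015] conjecture that $O(N^{3-\alpha})$ total time is impossible for every α > 0, and they show that allowing polynomial preprocessing does not change the conjecture. The reduction below is of the kind they introduced.

Use n = N²+1 periods, the first N² of which are the pairs (i, j) in lexicographic order. For a vector v and an integer y ∈ [0, 3N], put

$$I_{(i,j)}=y+v_i+A_{ij}-3j,\qquad I_0=I_n=0.$$

Give period t production capacity 6N and demand $6N+I_{t-1}-I_t$, which is nonnegative. Bound inventory and backorders by 3N. Let holding cost 1 per unit, and let everything else be free.

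Total demand equals total capacity, so the net inventory after period t is $I_t$. Hence $\mathrm{OPT}=\sum_t\max(I_t,0)$. The second difference of this function at y = 3j−2 counts the pairs with zero inventory. That number is $\sum_iv_iA_{ij}$.

Changing y, or one entry of v, changes only two demands. So O(N) updates compute one product, and O(N²) updates compute all N products. This gives the following theorem.

**Theorem 5.** *Under the online matrix-vector conjecture, no algorithm with polynomial preprocessing time maintains the exact optimal cost of single-product lot sizing with backorders in $O(n^{1/2-\alpha})$ amortized time per update, for any α > 0. This holds even if only demands change and all data are $O(\sqrt n)$.*

Theorems 2 and 3 also cover nondecreasing convex piecewise linear costs with integer slopes and breakpoints. Each linear segment becomes a parallel arc, and m then counts segments. Arcs of the fixed graph can be deleted and restored by changing their bounds. The best exponent for exact reoptimization of one product, between 1/2 and 2/3, remains open.
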